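# The Price of Lowering the Temperature in Engagement-Driven Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that serves content by a softmax rule must choose a temperature, and producers who maximize engagement adapt to that choice. Acharya, Vangala, Wang and Ziani found in experiments that lower temperatures bring more specialization and higher welfare at equilibrium. We determine how much of this holds for every population of users.

For specialization, no monotonicity survives. In suitable dimension, any splits of the producers across features arise as the unique pure equilibria, up to relabeling, at any finitely many prescribed temperatures.

For welfare, we prove sharp guarantees. An equilibrium at temperature $(1-\varepsilon)\tau$ is within a factor $1+1/\varepsilon$ of the optimum at temperature $\tau$, and this constant is exact. Against an equilibrium at temperature $\tau$, the worst factor is asymptotic to $1/(e\,\varepsilon\ln(1/\varepsilon))$ as $\varepsilon\to0$, and tends to $2$ as $\varepsilon\to1$. Finally, a finite sequence of welfare values can be approximated at every decreasing sequence of temperatures, up to rescaling welfare and temperature, exactly when it never falls below half of its running maximum.

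The guarantees cover all coarse correlated equilibria. The matching examples use many producers, high dimension and small temperatures.

## 1 Introduction

Content producers respond to the rule that decides who sees their work. Changing the rule therefore affects both how existing content is matched to users and what content gets made. In a softmax recommender, the first effect is simple: for a fixed catalog, a lower temperature never reduces engagement. The second effect is much less clear.

Acharya et al. (2025) study it in a game where each producer chooses a content embedding to maximize engagement. On synthetic data and three rating datasets, they observe that specialization and utility both rise as the temperature falls, and they recommend low temperatures on this basis. Their theorems describe equilibria under one rule at a time, so the comparison between temperatures rests on the experiments.

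We ask how far that comparison can be turned into a theorem. Lowering the temperature by a tiny fraction can destroy almost all equilibrium welfare. Lowering it by a large factor loses at most about one half.

**Summary of contributions.** We work in the softmax game of Acharya et al., and our examples are made to satisfy both of the assumptions in their structural theorem.

- In Section 3, we show that specialization need not be monotone in any sense. For any $n\ge2$ producers, we can prescribe their split across features at finitely many temperatures. Each split is then the unique pure equilibrium up to relabeling. The dimension is the total number of groups in the splits.
- In Section 4, we bound the welfare lost when the temperature drops from $\tau$ to $(1-\varepsilon)\tau$. The factor is at most $1+1/\varepsilon$ against the optimum at $\tau$. As $\varepsilon\to0$, it is at most $(1+o(1))/(e\,\varepsilon\ln(1/\varepsilon))$ against an equilibrium at $\tau$. Neither bound depends on the population, the dimension or the number of producers.
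- In Section 5, we match both bounds, including the constant $1/e$, in large games at small temperatures. The losses occur at every equilibrium, so no selection rule avoids them. We also characterize the welfare sequences that can occur, approximately and up to scale, at all spacings of the temperatures.

### 1.1 Related work

**Temperature in creator games.** The closest work is Acharya et al. (2025), whose model and convexity argument we use. Hron et al. (2023) show that high temperatures favor homogeneous content when producers maximize exposure. Yao et al. (2024) let creators choose how much to produce, and prove for a single user type that satisfaction increases as the temperature falls. Zhang (2026) shows that raising a temperature floor reduces the best attainable welfare in a market with prices and search. In these last two models, producers do not choose the type of their content.

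**Welfare at equilibrium.** Yao et al. (2023) bound the price of anarchy of top-$K$ recommendation by $2$. Their utilities include the user's Gumbel noise, which makes welfare a log-sum-exp, and they fix one noise level. Their bound does not carry over to the present game.

Our upper bounds use the smoothness method of Roughgarden (2015). The comparison with a handicapped optimum follows the resource augmentation idea of Roughgarden and Tardos (2002), and Meir and Parkes (2014) adapt smoothness to agents who play a distorted game. Our sharper bound uses the equilibrium conditions at both temperatures together.

**Improvements that backfire.** Better information can increase congestion (Acemoglu et al., 2016). Better predictors, or a larger pool of models, can reduce welfare under competition (Jagadeesan et al., 2023; Wei et al., 2026). Immorlica et al. (2024) show that engagement-based recommendation can be worse than random recommendation when producers can use clickbait. Our examples need no clickbait or production costs, and engagement equals user utility throughout. We know of no earlier tight bound on the loss from lowering the temperature in this game.

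## 2 Our model

**Producer model.** Each of $n\ge2$ producers picks a vector $s_i\in\mathcal S=\{s\in\mathbb R^d_{\ge0}:\|s\|_1\le1\}$. The standard basis is $e_1,\dots,e_d$. For a set $B$ of features, we write $s(B)=\sum_{f\in B}s(f)$.

**User model.** A *population* is a finite list of vectors $c_k\in\mathbb R^d_{\ge0}$ with weights $w_k>0$. It is *admissible* if it meets all the requirements of Acharya et al.: the weights equal $1$, each $c_k$ has strictly positive coordinates and $\|c_k\|_1\le1$, and the $c_k$ span $\mathbb R^d$.

**Serving rule and utilities.** At temperature $\tau$, write $\beta=1/\tau$ and

$$
p_i(c,\vec s)=\frac{e^{\beta c^\top s_i}}{\sum_{i'}e^{\beta c^\top s_{i'}}},\qquad
u_i^\tau(\vec s)=\sum_kw_k\,p_i(c_k,\vec s)\,c_k^\top s_i .
$$

The *welfare* $W_\tau=\sum_iu_i^\tau$ is both the total producer utility and the total user utility. We call $c^\top s_i$ a *score*, and we drop $\tau$ when it is clear.

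We will use a calculation from Acharya et al. If $S>0$ and $p=e^{\beta x}/(e^{\beta x}+S)$, then

$$
\frac{d^2}{dx^2}(xp)=\beta p(1-p)\bigl(2+\beta x(1-2p)\bigr). \tag{1}
$$

For $x\ge0$, this is positive if $\beta x\le2$ or $p\le1/2$.

**Definition 2.1 (Equilibrium).** An *equilibrium* at temperature $\tau$ is a coarse correlated equilibrium. That is, it is a distribution $\sigma$ on $\mathcal S^n$ with

$$
\mathbb E_\sigma\, u_i^\tau(\vec s)\ \ge\ \mathbb E_\sigma\, u_i^\tau(s',s_{-i})\qquad\text{for all } i \text{ and all } s'\in\mathcal S .
$$

Its expected welfare is $W_\tau(\sigma)$.

This notion includes pure and mixed Nash equilibria. A mixed Nash equilibrium always exists, since the strategy sets are compact and the utilities continuous (Glicksberg, 1952).

The next lemma lets us build examples with arbitrary populations and make them admissible afterwards. Its proof is in Appendix A.

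**Lemma 2.2.** *Fix $n$, a population $\mathcal P$, temperatures $\tau_1,\dots,\tau_J$ and $\delta>0$. For every small enough $\alpha>0$, there are an admissible population $\mathcal P'$ and a constant $\Gamma>0$ such that, for every $j$:*

1. *The utilities of $\mathcal P'$ at $\alpha\tau_j$, divided by $\Gamma$, are uniformly within $\delta$ of those of $\mathcal P$ at $\tau_j$.*
2. *The welfare of any equilibrium of $\mathcal P'$ at $\alpha\tau_j$, divided by $\Gamma$, is within $\delta$ of the welfare of some equilibrium of $\mathcal P$ at $\tau_j$.*

*If all coordinates in $\mathcal P$ are below some $\bar a\le1/d$, we may take $\alpha=1$ and keep them below $\bar a$.*

## 3 Specialization across Temperatures

When producers play basis vectors, the sizes of the groups that share a feature form a partition of $n$. The partition $(n)$ means homogeneous content, and $(1,\dots,1)$ means full specialization.

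**Theorem 3.1.** *Let $n\ge2$, let $\tau_1,\dots,\tau_J$ be distinct temperatures, and let $\pi^1,\dots,\pi^J$ be partitions of $n$ with $d$ parts in total. There is an admissible population in dimension $d$ with the following property. At each $\tau_j$, the game has exactly one pure Nash equilibrium up to relabeling the producers. In it, the producers play basis vectors and form the partition $\pi^j$.*

For example, take $100$ producers and $15$ features. They can split evenly over ten features at $\tau=100$, evenly over four at $\tau=1$, and all choose the same feature at $\tau=0.01$. This reverses the trend observed by Acharya et al., at their own parameter values.

### 3.1 Proof of Theorem 3.1

Put $\beta_j=1/\tau_j$, and fix $a>0$ with $3a<1/\max\{d,\beta_1,\dots,\beta_J\}$. All user coordinates will be below $3a$.

**Reduction to a finite game.** For an admissible population with such coordinates, (1) and the spanning condition make $u_i$ strictly convex in $s_i$ at every $\tau_j$. Every best response is then a vertex of $\mathcal S$, and it is not $0$, which earns nothing. So it suffices to study the game restricted to basis vectors.

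**Fixing each partition.** Split the features into blocks $B_1,\dots,B_J$, where $B_j$ has one feature $f$ for each part $n_f$ of $\pi^j$. Define

$$
g_\beta(r)=\frac{a e^{\beta a}}{n+r(e^{\beta a}-1)},
$$

which is strictly decreasing in $r$. For each $f\in B_j$, add the user $ae_f$ with weight $1/g_{\beta_j}(n_f)$. If $r_f$ producers choose $f$, these users give each of them utility $g_\beta(r_f)/g_{\beta_j}(n_f)$.

Suppose for now that a producer in $B_j$ also pays a penalty $N(\beta-\beta_j)^2$. For large $N$, at $\beta=\beta_t$, every feature outside $B_t$ is strictly dominated by every feature in $B_t$.

Consider profiles inside $B_t$. If $r_f=n_f$ for all $f\in B_t$, every producer earns $1$ and every deviation earns strictly less. Otherwise, some $f$ has $r_f>n_f$ and some $f'$ has $r_{f'}<n_{f'}$. A producer at $f$ then earns less than $1$, and earns at least $1$ by moving to $f'$.

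So the target profile is a strict equilibrium, and every profile with different counts has a strictly profitable deviation. These are finitely many strict inequalities between utilities.

**Implementing the penalty.** For $b\in\{a,2a\}$ and $v\in\mathbb R^d$, consider the user $b\mathbf 1+\eta v$ with weight $n/\eta$. Fix the other producers. As $\eta\to0$, the gain from this user when a producer moves from $e_f$ to $e_{f'}$ tends to

$$
\bigl(v(f')-v(f)\bigr)\Bigl(1+b\beta\,\frac{n-1}{n}\Bigr).
$$

This follows from $(xp)'=p+\beta xp(1-p)$, evaluated at $x=b$ and $p=1/n$.

The two factors $1+b\beta(n-1)/n$, for $b=a$ and $b=2a$, span the affine functions of $\beta$. Two such users can therefore reproduce, in the limit, the utility differences of a reward $N(2\beta\beta_j-\beta_j^2)$ for playing in $B_j$. This reward is $N\beta^2$ minus the desired penalty, and $N\beta^2$ does not affect differences.

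Choose $\eta$ so small that the strict inequalities hold and both users have coordinates in $(0,3a)$. Then apply Lemma 2.2 with $\alpha=1$, $\bar a=3a$ and small enough $\delta$. ∎

## 4 Welfare Guarantees

Although the equilibrium can move arbitrarily with the temperature, its welfare cannot.

**Theorem 4.1.** *Consider any population and any $n\ge2$. Let $\varepsilon\in(0,1)$, and let $\sigma$ be an equilibrium at temperature $(1-\varepsilon)\tau$.*

1. *Every profile $\vec s\,'$ satisfies*

$$
W_\tau(\vec s\,')\le\Bigl(1+\frac1\varepsilon\Bigr)\,W_{(1-\varepsilon)\tau}(\sigma).
$$

2. *Every equilibrium $\sigma'$ at temperature $\tau$ satisfies*

$$
W_\tau(\sigma')\le\frac{1+o(1)}{e\,\varepsilon\ln(1/\varepsilon)}\,W_{(1-\varepsilon)\tau}(\sigma),
$$

*where the $o(1)$ term depends only on $\varepsilon$ and vanishes as $\varepsilon\to0$.*

For instance, a platform that halves its temperature keeps at least a third of the welfare it could have had at the old temperature, even by dictating all content.

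### 4.1 Proof of Theorem 4.1

Rescale the users so that the *cold* inverse temperature is $1$ and the *hot* one is $\theta=1-\varepsilon$. We first compare a cold profile $\vec s$ and a hot profile $\vec s\,'$ on a single user $c$. Let $x_i=c^\top s_i$ and $y_i=c^\top s_i'$, and put

$$
S=\sum_ie^{x_i},\qquad T=\sum_ie^{\theta y_i},\qquad P_i=\frac{e^{x_i}}S,\qquad Q_i=\frac{e^{\theta y_i}}T .
$$

The user's cold and hot utilities are $C=\sum_iP_ix_i$ and $H=\sum_iQ_iy_i$. If each producer in turn deviates to its strategy from the other profile, the total payoffs in the cold and hot games are

$$
D_C=\sum_i\frac{y_ie^{y_i}}{e^{y_i}+S-e^{x_i}},\qquad
D_H=\sum_i\frac{x_ie^{\theta x_i}}{e^{\theta x_i}+T-e^{\theta y_i}} .
$$

**Claim 4.2.** *$H\le D_C+C/\varepsilon$.*

*Proof.* Fix $i$. Define $z\ge0$ by $S-e^{x_i}=(n-1)e^z$, and put $v=\varepsilon y_i$. Since the entropy of $P$ is at most $\ln n$,

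$$
C=\ln S+\sum_{i'}P_{i'}\ln P_{i'}\ \ge\ \ln\frac Sn\ \ge\ \ln\frac{1+e^z}{2}\ \ge\ \max\Bigl\{\frac z2,\ z-\ln2\Bigr\}.
$$

We have $Q_i\le e^{\theta y_i}/(e^{\theta y_i}+n-1)$. The deviating producer is therefore served with probability

$$
r_i=\frac{e^{\theta y_i}}{e^{\theta y_i}+(n-1)e^{z-v}}\ \ge\ Q_i\min\{1,e^{v-z}\}.
$$

It follows that $y_i(Q_i-r_i)\le (Q_i/\varepsilon)\,v\,(1-e^{v-z})_+$.

The quantity $v(1-e^{v-z})_+$ is at most $C$ in each of three cases. It is zero if $v\ge z$. It is at most $z-\ln2$ if $v\le z-\ln 2$. In the remaining case, $v<z$ and $1-e^{v-z}<1/2$, so it is at most $z/2$. Summing over $i$ gives $H-D_C\le C/\varepsilon$. ∎

For part 2, put $L=\ln(1/\varepsilon)$ and $R=1/(e\varepsilon L)$. In the next claim, the error terms depend only on $\varepsilon\to0$.

**Claim 4.3.** *$(2-o(1))H\le R\,D_C+D_H+2L^2C$.*

*Proof.* We may assume $H>0$, $C<H/L^2$ and $D_C<2H/R$, since otherwise the claim is immediate. We bound the product $D_CD_H$ from below.

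Let $y^*=\max_iy_i\ge H$. From $y^*e^{y^*}/(e^{y^*}+S)\le D_C<2H/R$, we get $S/(e^{y_i}+S)>1-2/R$ for every $i$. By Jensen's inequality,

$$
D_C\ \ge\ \Bigl(1-\frac2R\Bigr)\frac TS\sum_iQ_i\,y_ie^{\varepsilon y_i}\ \ge\ \Bigl(1-\frac2R\Bigr)\frac TS\,He^{\varepsilon H}. \tag{2}
$$

Combining (2) with $D_C<2H/R$ and $T\ge n$ gives $S>(R/2-1)n$.

Put $u=L-2\ln L$, so that $e^u=eR/L$. Then

$$
\sum_{i:\,x_i<u}P_i\le\frac{ne^u}{S}=O(1/L),\qquad
\sum_{i:\,x_i>H/L}P_i\le\frac{CL}{H}<\frac1L .
$$

So the set $I=\{i:u\le x_i\le H/L\}$ has $P$-mass $1-o(1)$. In particular it is nonempty, and $H\ge uL\to\infty$.

Since $T\ge e^{\theta y^*}\ge e^{\theta H}$, we have $e^{\theta x_i}/T=o(1)$ for $i\in I$. Hence

$$
D_H\ \ge\ (1-o(1))\frac ST\sum_{i\in I}P_i\,x_ie^{-\varepsilon x_i}\ \ge\ (1-o(1))\frac ST\,L\,e^{-\varepsilon H/L}. \tag{3}
$$

Multiply (2) by (3), and use $e^t\ge et$:

$$
D_CD_H\ \ge\ (1-o(1))\,LH\,e^{(1-1/L)\varepsilon H}\ \ge\ (1-o(1))\,\frac{H^2}{R}.
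$$

Therefore $RD_C+D_H\ge2\sqrt{RD_CD_H}\ge(2-o(1))H$. ∎

**Completing the proof.** Draw $\vec s$ from $\sigma$, sum over the weighted users, and take expectations. The terms $C$ add up to the cold welfare $W_{\rm cold}$. The terms $D_C$ add up to $\sum_i\mathbb E\,u_i(s_i',s_{-i})$ in the cold game, which is at most $W_{\rm cold}$ by Definition 2.1. Claim 4.2 now gives part 1.

For part 2, also draw $\vec s\,'$ from $\sigma'$, independently. The terms $H$ add up to the hot welfare $W_{\rm hot}$, and the terms $D_H$ add up to at most $W_{\rm hot}$. Claim 4.3 gives

$$
(1-o(1))\,W_{\rm hot}\le(R+2L^2)\,W_{\rm cold},
$$

and $L^2=o(R)$. ∎

**Remark 4.4.** A large loss requires many producers and a small temperature. For $n\ge3$, the ratios in Theorem 4.1 are at most $e(1+\ln n)$. For admissible populations, they are also at most $e^{2/\tau_0}$, where $\tau_0$ is the colder temperature. Appendix A proves both bounds.

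## 5 Populations that Attain the Guarantees

As $\varepsilon\to1$, Theorem 4.1 says that lowering the temperature loses at most half of the welfare. We first show that this is the only restriction that holds regardless of how the temperatures are spaced.

**Theorem 5.1.** *For positive numbers $\omega_1,\dots,\omega_J$, the following are equivalent.*

1. *$\omega_i\le2\omega_j$ whenever $i<j$.*
2. *For all $\tau_1>\dots>\tau_J>0$, all $\delta>0$ and all small enough $\alpha>0$, there are a game with an admissible population and a constant $\Gamma>0$ such that, for each $j$, every equilibrium $\sigma$ at temperature $\alpha\tau_j$ satisfies*

$$
\bigl|W_{\alpha\tau_j}(\sigma)/\Gamma-\omega_j\bigr|\le\delta .
$$

The sequence $(1,\dots,1,2,1,\dots,1)$ is instructive. Given any finite grid of temperatures, scaled to be small enough, there is a population for which some temperature off the grid is almost twice as good as every temperature on it. In the worst case, trying the whole grid guarantees no more than the factor $2$ that Theorem 4.1 gives in the limit of low temperature.

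When two temperatures are close, the loss can be far greater.

**Theorem 5.2.** *Let $\varepsilon,\delta\in(0,1)$ and $L=\ln(1/\varepsilon)$. For every small enough $\tau$, each of the following holds in some game with an admissible population.*

1. *Some profile at temperature $\tau$ has at least $1+1/\varepsilon-\delta$ times the welfare of every equilibrium at $(1-\varepsilon)\tau$.*
2. *Every equilibrium at temperature $\tau$ has at least*

$$
\frac{L}{\varepsilon(L+1)(eL+1)}-\delta
$$

*times the welfare of every equilibrium at $(1-\varepsilon)\tau$.*

Let $\Lambda(\varepsilon)$ be the supremum of $W_\tau(\sigma')/W_{(1-\varepsilon)\tau}(\sigma)$ over all $\tau$, all games with admissible populations, and all equilibria $\sigma',\sigma$ at the two temperatures. Theorems 4.1 and 5.2, and Theorem 5.1 with $\omega=(2,1)$, give

$$
2\le\Lambda(\varepsilon)\le1+\frac1\varepsilon,\qquad\qquad
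\Lambda(\varepsilon)=\frac{1+o(1)}{e\,\varepsilon\ln(1/\varepsilon)}\quad\text{as }\varepsilon\to0 .
$$

### 5.1 A family of block games

All the examples come from one construction. There are $J$ blocks $B_1,\dots,B_J$ of $n^3$ features each, and two kinds of users.

**Crowds.** There are finitely many crowds. Crowd $r$ has total weight $w_r$, and for each block $j$ it has a score $a_{rj}\ge0$ and a probability $q_{rj}\in(0,1]$. A random member $c$ has independent coordinates. For $f\in B_j$, the coordinate $c(f)$ equals $a_{rj}$ with probability $q_{rj}$, and equals $0$ otherwise. This describes a finite weighted list of users. We write $\mathbb E_r$ for the average over crowd $r$, and $a=\max_{r,j} a_{rj}$.

**Fans.** A block $j$ may also have a bonus $m_j>0$ and a threshold $\gamma_j>0$. In that case, put $b_j=(\ln n)/\gamma_j$. For each $f\in B_j$, add the user $b_je_f$ with weight $m_j/((n-1)b_j)$. For blocks without fans, set $m_j=0$.

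Fix an inverse temperature $\beta$ that is not a threshold. Let $\mu_j=m_j$ if block $j$ has fans and $\beta>\gamma_j$, and let $\mu_j=0$ otherwise. Define

$$
A_{rj}=q_{rj}\,a_{rj}\,e^{\beta a_{rj}},\qquad M_{rj}=1-q_{rj}+q_{rj}\,e^{\beta a_{rj}} .
$$

Given the strategies $s_{-i}$ of the other producers, put

$$
Z=\frac1{n-1}\sum_{i'\ne i}e^{\beta c^\top s_{i'}},\qquad
\kappa_r=\mathbb E_r[1/Z],\qquad
V_j=\sum_rw_rA_{rj}\kappa_r+\mu_j .
$$

Since $Z\ge1$, we have $\kappa_r\le1$, so the $V_j$ are bounded independently of $n$. Jensen's inequality, applied to $1/Z$ and then to the exponential, gives

$$
\frac1{\kappa_r}\le\mathbb E_rZ\le1+\frac1{n-1}\sum_{i'\ne i}\sum_js_{i'}(B_j)(M_{rj}-1)\le\max_jM_{rj}. \tag{4}
$$

Call a feature $f$ *vacant* if $\sum_{i'\ne i}s_{i'}(f)\le1/n$. The next claim says that $V_j/(n-1)$ is essentially the value of a vacant feature in block $j$. In this subsection, $o(1)$ refers to $n\to\infty$ with the other parameters fixed, and is uniform over producers and profiles.

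**Claim 5.3.** *For every $s_i\in\mathcal S$,*

$$
(n-1)\,u_i(s_i,s_{-i})\le\sum_js_i(B_j)V_j+o(1), \tag{5}
$$

*and the fans contribute at most $\sum_js_i(B_j)\mu_j+o(1)$ to the left side. For every vacant $f\in B_j$,*

$$
(n-1)\,u_i(e_f,s_{-i})\ge V_j-o(1). \tag{6}
$$

*Proof.* The function $\phi(x)=xe^{\beta x}$ is convex on $[0,\infty)$ and vanishes at $0$. So crowd $r$ contributes to the left side of (5) at most

$$
w_r\,\mathbb E_r\Bigl[\frac{\phi(c^\top s_i)}Z\Bigr]\le w_r\sum_fs_i(f)\,\mathbb E_r\Bigl[\frac{\phi(c(f))}Z\Bigr].
$$

For $f\in B_j$, the last expectation equals $A_{rj}\,\mathbb E_r[1/Z\mid c(f)=a_{rj}]$. This is at most $A_{rj}\kappa_r$, because the coordinates are independent and $Z$ is nondecreasing in $c(f)$.

The fan of $f\in B_j$ contributes $m_js_i(f)p_i$, where $p_i\le\min\{1,\,n^{\beta/\gamma_j}/(n-1)\}$. This probability is $o(1)$ if $\beta<\gamma_j$. We obtain (5) and the statement about fans.

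Now let $f\in B_j$ be vacant and $s_i=e_f$. Raising $c(f)$ to $a_{rj}$ multiplies $Z$ by at most $e^{\beta a/n}$. The softmax denominator is at most $(n-1)Z\,(1+e^{\beta a}/(n-1))$. So crowd $r$ contributes at least $(1-o(1))\,w_rA_{rj}\kappa_r$.

If $\mu_j>0$, the fan of $f$ is shown this producer's content with probability at least

$$
\frac{n^{\beta/\gamma_j}}{n^{\beta/\gamma_j}+(n-1)e^{\beta b_j/n}}=1-o(1).
$$

This proves (6). ∎

Call block $t$ *dominant* at $\beta$ if there is $g>0$ such that $V_t\ge V_j+g$ for all $j\ne t$, all $n$ and all $s_{-i}$.

**Lemma 5.4.** *If block $t$ is dominant at $\beta$, then uniformly over equilibria $\sigma$,*

$$
\sum_rw_r\frac{A_{rt}}{M_{rt}}+\mu_t-o(1)\ \le\ W(\sigma)\ \le\ \sum_rw_ra_{rt}+\mu_t+o(1).
$$

*For large $n$, placing the producers on distinct features of $B_t$ is a pure Nash equilibrium.*

*Proof.* Whatever $s_{-i}$ is, at most $n^2$ of the $n^3$ features of $B_t$ are not vacant. Deviating to a uniformly random feature of $B_t$ and using (6) gives

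$$
(n-1)\,\mathbb E_\sigma u_i\ge\mathbb E_\sigma V_t-o(1). \tag{7}
$$

Let $\rho_i=\sum_{j\ne t}s_i(B_j)$. By (5) and dominance, $(n-1)u_i\le V_t-g\rho_i+o(1)$. Comparing with (7) shows that $\mathbb E_\sigma\rho_i=o(1)$ for every $i$.

Jensen's inequality and (4) now give $\mathbb E_\sigma\kappa_r\ge1/(M_{rt}+o(1))$. Summing (7) over the producers yields the lower bound.

For the upper bound, a member of crowd $r$ has $c^\top s_i\le a_{rt}+a\rho_i$ and $p_i\le e^{\beta a}/n$. This member's utility is therefore at most $a_{rt}+ae^{\beta a}\frac1n\sum_i\rho_i$, whose expectation is $a_{rt}+o(1)$. By Claim 5.3, the fans add at most $\mu_t+o(1)$ in expectation.

The pure equilibrium is verified in Appendix A. ∎

### 5.2 Proof of Theorem 5.1

If statement 2 holds, Theorem 4.1 gives $\omega_i-\delta\le(1+1/\varepsilon)(\omega_j+\delta)$ for $i<j$, where $\varepsilon=1-\tau_j/\tau_i$. Letting $\delta\to0$ and $\tau_j/\tau_i\to0$ gives statement 1.

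Conversely, assume statement 1, and put $\beta_j=1/\tau_j$. Define

$$
x_j=\tfrac12\max_{i\le j}\omega_i,\qquad m_j=\omega_j-x_j,\qquad z_j=x_j+j\eta,\qquad z_0=0,
$$

where $\eta>0$ is small. Statement 1 gives $0\le m_j\le x_j$. The $x_j$ are nondecreasing, so the $z_j$ are strictly increasing.

Choose thresholds $0<\gamma_1<\beta_1<\gamma_2<\beta_2<\dots<\gamma_J<\beta_J$, and give block $j$ the bonus $m_j$. Use a single crowd, with weight $1/\lambda$ and parameters

$$
a_j=\lambda z_j,\qquad q_j=\exp\Bigl(-\lambda\sum_{i\le j}\gamma_i(z_i-z_{i-1})\Bigr).
$$

At $\beta=\beta_t$, consider

$$
E_j=q_je^{\beta_ta_j}=\exp\Bigl(\lambda\sum_{i\le j}(\beta_t-\gamma_i)(z_i-z_{i-1})\Bigr).
$$

The summands are positive for $i\le t$ and negative for $i>t$. So as $\lambda\to\infty$, we have $E_t\to\infty$ and $E_j/E_t\to0$ for $j\ne t$.

Here $V_j=z_jE_j\kappa+\mu_j$, and (4) gives $\kappa\ge1/(1+E_t)$. Also, $\mu_j=m_j\le x_t$ for $j\le t$, while $\mu_j=0$ for $j>t$. Thus, for large $\lambda$ and $j\ne t$,

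$$
V_t-V_j\ \ge\ \frac{z_tE_t-z_jE_j}{1+E_t}-x_t .
$$

The right side tends to $z_t-x_t=t\eta>0$. So one large value of $\lambda$ makes block $t$ dominant at $\beta_t$ for every $t$.

By Lemma 5.4, every equilibrium at $\beta_t$ has welfare between $z_tE_t/(1+E_t)+m_t-o(1)$ and $z_t+m_t+o(1)$. Note that $z_t+m_t=\omega_t+t\eta$. Choose $\eta$ small, then $\lambda$ large, then $n$ large, and apply Lemma 2.2. ∎

### 5.3 Proof of Theorem 5.2

We use two blocks, $\mathrm h$ and $\mathrm c$, and no fans. The cold inverse temperature is $1$ and the hot one is $\theta=1-\varepsilon$. The tables list the pairs $(a_{rj},q_{rj})$. In each part, Lemma 2.2 makes the population admissible at the end.

**Part 1.** Let $\eta\in(0,1)$ be small and $y\ge2$ be large, and put $x=\varepsilon y+2\ln y$.

| Crowd | Weight | Block $\mathrm h$ | Block $\mathrm c$ |
|---|---|---|---|
| 1 | $1/y$ | $(y,\ ye^{-\theta y})$ | $(x,\ 1)$ |
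| 2 | $(1-\eta)\varepsilon e^{-\eta}/\eta$ | $(\eta,\ 1)$ | $(0,\ 1)$ |

At $\beta=1$, we have $M_{1\mathrm h}\le1+ye^{\varepsilon y}\le e^x=M_{1\mathrm c}$, so (4) gives $\kappa_1\ge e^{-x}$. Therefore

$$
V_{\mathrm c}-V_{\mathrm h}=\frac{(x-1)e^x}{y}\,\kappa_1-(1-\eta)\varepsilon\,\kappa_2\ \ge\ \frac{x-1}y-(1-\eta)\varepsilon\ \ge\ \eta\varepsilon .
$$

Block $\mathrm c$ is dominant, so every cold equilibrium has welfare at most $x/y+o(1)$.

At $\beta=\theta$, place the producers on distinct features of $B_{\mathrm h}$. Then (4) gives $\kappa_r\ge1/M_{r\mathrm h}$, and by (6) the welfare is at least

$$
\frac{y}{1+y}+(1-\eta)\varepsilon e^{-\eta}-o(1).
$$

Let $n\to\infty$, then $y\to\infty$, then $\eta\to0$. The ratio of the two bounds tends to $(1+\varepsilon)/\varepsilon$.

**Part 2.** Put $y=1/\varepsilon=e^L$ and $m=(e-1)L+1$, and let $b$ be large.

| Crowd | Weight | Block $\mathrm h$ | Block $\mathrm c$ |
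|---|---|---|---|
| 1 | $1$ | $(y,\ Le^{-\theta y})$ | $(L,\ 1)$ |
| 2 | $m/b$ | $(0,\ 1)$ | $(b,\ e^{-(1-\varepsilon/2)b})$ |

The entry $Le^{-\theta y}$ is a probability, because $L\le y-1=\theta y$.

Crowd 1 values well-matched content from block $\mathrm h$ highly, and values all of block $\mathrm c$ mildly. Crowd 2 has narrow tastes in block $\mathrm c$, which only the colder rule can serve. Its demand draws the producers away from crowd 1.

*The hot game.* At $\beta=\theta$,

$$
A_{1\mathrm h}=Ly,\qquad A_{1\mathrm c}=Ly^\theta,\qquad w_2A_{2\mathrm c}=me^{-\varepsilon b/2}.
$$

Also $M_{1\mathrm h}\le1+L\le y$ and $M_{1\mathrm c}=y^\theta\le y$, so $\kappa_1\ge1/y$. Hence

$$
V_{\mathrm h}-V_{\mathrm c}\ge L(1-y^{-\varepsilon})-me^{-\varepsilon b/2},
$$

which is positive for large $b$. By Lemma 5.4, every hot equilibrium has welfare at least $Ly/(1+L)-o(1)$.

*The cold game.* Put $G=e^{\varepsilon b/2}$. At $\beta=1$,

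$$
A_{1\mathrm h}=eLy,\qquad A_{1\mathrm c}=Ly,\qquad w_2A_{2\mathrm c}=mG .
$$

So $V_{\mathrm c}-V_{\mathrm h}=mG\kappa_2-(e-1)Ly\,\kappa_1$. We compare $\kappa_1$ and $\kappa_2$ through

$$
\zeta=\frac1{n-1}\sum_{i'\ne i}y^{\,s_{i'}(B_{\mathrm c})}\le y .
$$

Every member of crowd 1 has $Z\ge\zeta$, so $\kappa_1\le1/\zeta$.

For crowd 2, take $b$ so large that $1+G\ge y$. Independence and Jensen's inequality give, for every $s\in\mathcal S$,

$$
\mathbb E_2\,e^{c^\top s}\le\prod_{f\in B_{\mathrm c}}\bigl(\mathbb E_2\,e^{c(f)}\bigr)^{s(f)}\le(1+G)^{s(B_{\mathrm c})}\le(1+G)\,y^{\,s(B_{\mathrm c})-1}.
$$

Thus $\kappa_2\ge1/\mathbb E_2Z\ge y/((1+G)\zeta)$, and for large $b$,

$$
V_{\mathrm c}-V_{\mathrm h}\ \ge\ \frac y\zeta\Bigl(\frac{mG}{1+G}-(e-1)L\Bigr)\ \ge\ \frac12 .
$$

By Lemma 5.4, every cold equilibrium has welfare at most $L+m+o(1)=eL+1+o(1)$. Dividing the hot bound by the cold bound and taking $n$ large completes the proof. ∎

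## 6 Conclusion

The two trends reported by Acharya et al. reflect their user populations, and neither holds for all populations. Pure-equilibrium specialization can follow any pattern over finitely many temperatures. Welfare obeys an approximate form of monotonicity, whose worst case we determined for both very small and very large changes of temperature. The advice to use a low temperature thus has a worst-case justification, but it may cost half of the welfare, and a small reduction may cost much more.

**Limitations.** Our examples do not contradict the measurements of Acharya et al., and we do not claim that real populations resemble them. The welfare examples use many producers and small temperatures, both of which large losses require by Remark 4.4. They also use dimension of order $n^3$ and exponentially many users, which we have not optimized.

Theorem 3.1 concerns pure equilibria only. The block games have pure equilibria whenever a block is dominant and $n$ is large, but these may become approximate after the perturbation in Lemma 2.2. The welfare statements are unaffected, since they cover all equilibria. The exact value of $\Lambda(\varepsilon)$ at intermediate $\varepsilon$ remains open, as do the corresponding questions for top-$k$ serving.

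## A Omitted Proofs

### A.1 Proof of Lemma 2.2

Split one user into $d$ copies that share its weight. An arbitrarily small perturbation then makes all coordinates positive, the vectors spanning, and the weights rational. As the perturbation vanishes, the utilities converge uniformly on $\mathcal S^n$ at each of the finitely many temperatures.

Any sequence of equilibria of the perturbed games has a weakly convergent subsequence, because $\mathcal S^n$ is compact. The inequalities of Definition 2.1 and the expected welfare pass to the limit. So both conclusions hold, before scaling, for a small enough perturbation.

Multiplying all user vectors and temperatures by $\alpha$ preserves the serving probabilities and multiplies utilities by $\alpha$. For small $\alpha$, all norms are at most $1$. Finally, clear the denominators of the weights and replace each integer weight by that many copies of the user. This multiplies utilities by another constant.

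If the original coordinates are below $\bar a\le1/d$, a small perturbation preserves this, and no scaling is needed. ∎

### A.2 Proof of Remark 4.4

Normalize the cold inverse temperature to $1$. For fixed scores $y_i$, a user's utility is nondecreasing in $\beta$, since its derivative is the variance of the served score. It therefore suffices to bound the welfare of an arbitrary profile at $\beta=1$.

Let $\varepsilon'=1/\ln n\in(0,1)$. Let $p_i$ and $p_i'$ be the serving probabilities for that profile at inverse temperatures $1$ and $1-\varepsilon'$. Hölder's inequality gives

$$
\sum_ie^{(1-\varepsilon')y_i}\le n^{\varepsilon'}\Bigl(\sum_ie^{y_i}\Bigr)^{1-\varepsilon'},
$$

so $p_i'\ge n^{-\varepsilon'}p_i^{1-\varepsilon'}\ge p_i/e$. The profile's welfare at $\beta=1$ is thus at most $e$ times its welfare at $\beta=1-\varepsilon'$. Part 1 of Theorem 4.1 then gives the factor $e(1+\ln n)$.

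For the second bound, return to the original scale, where admissible scores lie in $[0,1]$. At both temperatures, every serving probability lies between $e^{-1/\tau_0}/n$ and $e^{1/\tau_0}/n$.

Put $U=\max_f\sum_kc_k(f)$. Every profile has welfare at most $e^{1/\tau_0}U$. Each producer can guarantee $e^{-1/\tau_0}U/n$ by playing a maximizing feature, so every equilibrium has welfare at least $e^{-1/\tau_0}U$. ∎

### A.3 The pure equilibrium in Lemma 5.4

Take $n-1\ge e^{\beta a}$, and place the producers on distinct features of $B_t$. Whatever producer $i$ plays, its serving probability for a crowd member is at most $1/2$. By (1), its utility from the crowds is convex in $s_i$, and this utility vanishes at $0$.

Its utility from the fan of $f$ is $s_i(f)$ times an increasing function of $s_i(f)$. Together, these facts give $u_i(s_i,s_{-i})\le\sum_fs_i(f)\,u_i(e_f,s_{-i})$. So only deviations to basis vectors need checking.

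A feature outside $B_t$ is strictly worse for large $n$, by (5), (6) and dominance. An unused feature of $B_t$ gives the same utility as the current one, by symmetry. A feature $f\in B_t$ used by another producer gives no more. Indeed, conditioning on $c(f)=a_{rt}$ can only raise that competitor's score, and any fan of $f$ must be shared. ∎
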